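\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\FR}{\mathcal{F}_{\mathrm{RLT}}}
\newcommand{\FS}{\mathcal{F}_{\mathrm{SDP\text{-}RLT}}}

\title{Simplex--Forest Characterization of When SDP-RLT\\ Strengthens RLT over Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the RLT and SDP-RLT relaxations for bilinear terms between blocks of variables.
Each block ranges over a polytope, and a graph records the pairs of blocks between which all products are lifted.
When the blocks are intervals, Watanabe, Sato, Nakata, and Kobayashi showed that the two relaxations coincide exactly on forests.
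We prove that, for arbitrary polytopes, they coincide if and only if RLT already gives the convex hull.
This happens exactly when the graph is a forest in which each non-simplex block is either isolated or a leaf attached to a simplex.
The main step constructs, for any two polytopes that are not simplices, an RLT-feasible point with no feasible positive semidefinite completion.
We also establish two limits of this result.
It fails for convex bodies described by their linear inequalities: on a single edge, a body makes the semidefinite constraint redundant against every polytope if and only if its cone is symmetric.
It also has no uniform quantitative form: for every $d\ge2$ and $\varepsilon>0$, there are two $d$-dimensional polytopes for which SDP-RLT improves no homogeneous bilinear objective by more than a factor $1+\varepsilon$, although both relaxations can be off by a factor of nearly $d$.
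\end{abstract}

\section{Introduction}

We consider optimization problems whose variables form blocks $x_1,\dots,x_n$, where $x_i$ ranges over a polytope $P_i$ and the nonconvex terms are products of coordinates from different blocks.
The reformulation-linearization technique (RLT)~\cite{SA} replaces $x_ix_j^\top$ by a matrix variable and linearizes the product of each inequality of $P_i$ with each inequality of $P_j$.
The SDP-RLT relaxation~\cite{Ans} also requires the lifted matrix to be positive semidefinite, with each diagonal block satisfying the products of its own inequalities.
A graph $G(V,E)$, with one node per block, records which matrices $x_ix_j^\top$ occur.

When every $P_i$ is an interval, Watanabe, Sato, Nakata, and Kobayashi~\cite{WSNK} proved that the two relaxations agree if and only if $G$ is a forest.
By a theorem of Padberg~\cite{Pad}, forests are also the graphs on which RLT gives the convex hull.
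Over a box, therefore, the semidefinite constraint is redundant only when there is nothing left to gain.
As pointed out in~\cite{WSNK}, this is not automatic, since an inexact linear relaxation might still satisfy every semidefinite inequality.

In this paper, we determine how far this principle extends beyond boxes.
The difficulty is already present on a single edge.
For two regular polygons with an odd number of sides, the most symmetric RLT point outside the convex hull is itself positive semidefinite~\cite{JGBB}.
For two discs, as we show below, every RLT point has a feasible completion.
An argument for polytopes must therefore use their corners, even when they are arbitrarily close to balls.

Our main result (Theorem~\ref{thm:main}) is that the principle holds for all polytopes.
The two relaxations coincide if and only if RLT gives the convex hull, and this occurs if and only if $G$ is a forest in which each non-simplex block is isolated or is a leaf attached to a simplex.
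In particular, \emph{for any two polytopes that are not simplices, the semidefinite constraint cuts off an RLT-feasible point}.
We construct this point by pivoting among the affine functions that take values in $[0,1]$ on the polytope.

We then show where the extension stops.
For convex bodies whose cones are symmetric, such as balls, the relaxations coincide exactly on forests, even though RLT need not be exact there.
These are the only bodies for which the semidefinite constraint is redundant against every partner on a single edge.
Polytopes close to a ball show that the improvement guaranteed by the main result can be an arbitrarily small part of the RLT gap.

Section~\ref{sec:prelim} recalls the tools that we need, and Section~\ref{sec:relax} defines the relaxations.
Section~\ref{sec:main} proves the characterization for polytopes.
Section~\ref{sec:sym} treats convex bodies, Section~\ref{sec:gap} compares optimal values, and Section~\ref{sec:concl} concludes.

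\subsection{Related work}

The completion viewpoint and our construction for cycles come from~\cite{WSNK}, which builds on Grone et al.~\cite{GJSW}.
Qiu and Y\i ld\i r\i m~\cite{QY1,QY2} characterized the quadratic programs on which RLT is exact over polyhedra, and those on which SDP-RLT is exact over boxes.
Their conditions involve the objective, whereas ours concern feasible regions.

On a single edge, the RLT region and the convex hull are known as the maximal and minimal tensor products of the two convex sets.
They agree when one set is a simplex~\cite{NP}.
Aubrun, Lami, and Palazuelos~\cite{ALP} proved the converse for polytopes, and together with Pl\'avala~\cite{ALPP} for all convex bodies.
These works compare RLT with the convex hull.
Since SDP-RLT contains the convex hull, our theorem strengthens the result of~\cite{ALP}.
As in those works, our point is a deformation of the Popescu--Rohrlich box~\cite{PR}.
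Their reduction from polytopes to polygons uses retracts of cones.
A retract need not preserve the constant function, on which the semidefinite constraint depends, so we argue directly in every dimension.

Aubrun, La Piana, and M\"uller-Hermes~\cite{ALM} recently showed that, between two non-simplicial polyhedral cones, some positive map is not a sum of maps factoring through Lorentz cones.
Corollary~\ref{cor:maps} extends this from Lorentz cones to all symmetric cones.

Self-duality is known to force positive semidefinite moment matrices in the study of Bell correlations.
Barnum et al.~\cite{BBBEW} treated semidefinite cones, and Janotta et al.~\cite{JGBB} treated a class of states over self-dual cones.
The sufficiency arguments of Section~\ref{sec:sym} follow this idea.
Barnum, Gaebler, and Wilce~\cite{BGW} derived homogeneity of a cone from assumptions on bipartite states, which is related to our converse.

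\subsection{Notation}

A \emph{convex body} is a compact convex set $P\subseteq\R^d$, $d\ge1$, with nonempty interior.
All polytopes used as blocks are convex bodies.
We write $\hat p=(1,p^\top)^\top$, and $C(P)$ for the convex cone generated by $\{\hat p:p\in P\}$.
An affine function $\varphi$ on $\R^d$ is identified with its coefficient vector in $\R^{d+1}$.
We put $\varphi(a)=\varphi^\top a$ for $a\in\R^{d+1}$, so that $\varphi(p)=\varphi(\hat p)$.
The dual cone $C(P)^*$ then consists of the affine functions that are nonnegative on $P$.
The constant function one is denoted by $u$, and $\bar\varphi=u-\varphi$.
An \emph{effect} on $P$ is an affine function $h$ with $0\le h\le1$ on $P$.
It is \emph{full} if it attains both $0$ and $1$ on $P$.
For a matrix $Z$, we write $Z(\varphi,\psi)=\varphi^\top Z\psi$.
Graphs have \emph{nodes}, and polytopes have \emph{vertices}.

\section{Cones and positive semidefinite matrix completion}\label{sec:prelim}

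A cone is \emph{proper} if it is closed, convex, pointed, and has nonempty interior.
A proper cone $K$ is \emph{symmetric} if $XK^*=K$ for some $X\succ0$ and the linear automorphisms of $K$ act transitively on its interior.
The cones over simplices, over ellipsoids, and over the positive semidefinite matrices of trace one are symmetric.
We use two published results.

\begin{theorem}[Grone et al.~\cite{GJSW}]\label{thm:grone}
Suppose that the diagonal of a partial symmetric matrix is specified and that its specified off-diagonal entries form a chordal graph.
If the principal submatrix on every maximal clique is positive semidefinite, then the matrix has a positive semidefinite completion.
\end{theorem}

\begin{theorem}[Nesterov and Todd~\cite{NT}; see also G\"uler~\cite{Gul}]\label{thm:nt}
Let $K$ be a symmetric cone, $f\in\operatorname{int}K^*$, and $e\in\operatorname{int}K$.
Then there is an $X\succ0$ with $XK^*=K$ and $Xf=e$.
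\end{theorem}

We also record two elementary facts.

\begin{lemma}\label{lem:facts}
\textup{(a)} If a linear map $T$ sends a proper cone $K$ into itself and fixes a point $e\in\operatorname{int}K$, then its spectral radius is at most one.

\textup{(b)} The facets of a polytope that miss a given vertex are connected under adjacency, where two facets are adjacent if they share a ridge.
\end{lemma}

\begin{proof}
(a) Given $w$, choose $r$ with $re\pm w\in K$.
Then $re\pm T^mw\in K$ for all $m$, so the sequence $T^mw$ is bounded.

(b) By polarity, we must show that the vertices of a polytope lying off a given facet induce a connected subgraph.
From each of them, a path that increases the slack of the facet reaches the face on which the slack is largest.
The graph of that face is connected.
\end{proof}

\section{Two relaxations for bilinear terms between blocks}\label{sec:relax}

Let $G(V,E)$ be a simple graph on $V=\{1,\dots,n\}$, let $P_i\subseteq\R^{d_i}$ be convex bodies, and put $C_i=C(P_i)$.
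For each edge $(i,j)$, the variable $W_{ij}=W_{ji}^\top$ represents $x_ix_j^\top$, and $w$ collects these variables.
The set to be relaxed is
\[
\FF=\{(x,w): x_i\in P_i\ (i\in V),\ W_{ij}=x_ix_j^\top\ ((i,j)\in E)\}.
\]
With
\begin{equation}\label{eq:Z}
Z_{ij}=\begin{pmatrix}1&x_j^\top\\ x_i&W_{ij}\end{pmatrix},
\end{equation}
the linearization of $\varphi(x_i)\psi(x_j)$ is $Z_{ij}(\varphi,\psi)$.
The RLT relaxation $\FR$ is defined by $x_i\in P_i$ for $i\in V$ and
\begin{equation}\label{eq:rlt}
Z_{ij}(\varphi,\psi)\ge0\qquad(\varphi\in C_i^*,\ \psi\in C_j^*)
\end{equation}
for $(i,j)\in E$.
For polytopes, it suffices to impose~\eqref{eq:rlt} for the facet inequalities.

A \emph{feasible completion} of $(x,w)\in\FR$ is a symmetric block matrix $W=(W_{ij})_{i,j\in V}$ that agrees with $w$ on the edges, satisfies~\eqref{eq:rlt} also for $i=j$, and satisfies
\[
M=\begin{pmatrix}1&x^\top\\ x&W\end{pmatrix}\succeq0.
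\]
The SDP-RLT relaxation $\FS$ consists of the points of $\FR$ that have a feasible completion.
When every $P_i$ is $[-1,1]$, these are the relaxations of~\cite{WSNK}.

We have $\operatorname{conv}\FF\subseteq\FS\subseteq\FR$, and all three sets transform naturally under affine changes of coordinates within a block.
Every effect $h$ on $P_i$ satisfies $Z_{ii}(h,h)=h(x_i)-Z_{ii}(h,\bar h)\le1$ in a feasible completion.
Since effects span $\R^{d_i+1}$, feasible completions are bounded, and $\FS$ is compact.

We will specify points through the matrices $Z_{ij}$.
A nonzero matrix $Z$ that is nonnegative on $C_i^*\times C_j^*$ has $Z(u,u)>0$, because $u$ is interior to both cones.
Thus $Z/Z(u,u)$ has the form~\eqref{eq:Z}, with $x_i\in P_i$ and $x_j\in P_j$.
Blocks not mentioned in a construction receive arbitrary $x_i\in P_i$, and edges not mentioned receive $W_{ij}=x_ix_j^\top$.
This preserves RLT feasibility.

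Fix a feasible completion and write $M$ as a Gram matrix.
This gives linear maps $\varphi\mapsto[\varphi]_i$ into a common Euclidean space such that
\[
\langle[\varphi]_i,[\psi]_j\rangle=Z_{ij}(\varphi,\psi),
\]
and $[u]_i$ is a unit vector $[u]$ that does not depend on $i$.

\begin{lemma}\label{lem:gram}
For each $i$, let $F_i=P_i$ or, if $P_i$ is a polytope, let $F_i$ be any face containing $x_i$.
Every feasible completion has the following properties.
\begin{enumerate}
\item[\textup{(a)}] $Z_{ii}(\varphi,\psi)\ge0$ whenever $\varphi,\psi\ge0$ on $F_i$.
\item[\textup{(b)}] $\|[\varphi]_i-[\bar\psi]_j\|^2=Z_{ij}(\varphi,\psi)+Z_{ij}(\bar\varphi,\bar\psi)-Z_{ii}(\varphi,\bar\varphi)-Z_{jj}(\psi,\bar\psi)$ for all $\varphi,\psi$.
\item[\textup{(c)}] If $\varphi,\psi$ are effects on $F_i,F_j$ and $Z_{ij}(\varphi,\psi)=Z_{ij}(\bar\varphi,\bar\psi)=0$, then $[\varphi]_i=[\bar\psi]_j$.
\end{enumerate}
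\end{lemma}

\begin{proof}
For (a), we may assume that $F_i$ is a proper face of a polytope.
Choose an effect $f$ on $P_i$ that vanishes exactly on $F_i$.
Then $\|[f]_i\|^2=f(x_i)-Z_{ii}(f,\bar f)\le0$, so $[f]_i=0$.
For large $t$, both $\varphi+tf$ and $\psi+tf$ are nonnegative at all vertices of $P_i$.
Hence $Z_{ii}(\varphi,\psi)=Z_{ii}(\varphi+tf,\psi+tf)\ge0$.

For (b), note that $[\varphi]_i-[\bar\psi]_j=[\psi]_j-[\bar\varphi]_i$, and expand the inner product of the two sides.
Part (c) follows from (a) and (b).
\end{proof}

\section{Simplex--forest characterization}\label{sec:main}

We first find a geometric configuration in every polytope that is not a simplex.
We then use it to construct points of $\FR\setminus\FS$.

In the next two lemmas, each vertex $p$ of a $d$-polytope $P$ is identified with $\hat p\in\R^{d+1}$.
For an effect $h$, let $T_0(h)$ and $T_1(h)$ be the sets of vertices at which $h$ equals $0$ and $1$, and let $T(h)$ be their union.
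A pair $(h,\ell)$ of affine functions is a \emph{pivot} if
\begin{itemize}
\item $h+t\ell$ is an effect for all sufficiently small $t\ge0$;
\item the vertices of $T(h)$ at which $\ell$ vanishes span $\ker\ell\subseteq\R^{d+1}$;
\item $\ell$ is positive at some vertex of $T_0(h)$ and negative at some vertex of $P$.
\end{itemize}
For a pivot, we define
\[
\alpha(h,\ell)=\min_{\ell(q)<0}\frac{h(q)}{|\ell(q)|}>0,
\qquad
\delta(h,\ell)=\min_{\ell(q)<0}\frac{\bar h(q)}{|\ell(q)|}\ge0,
\]
where $q$ ranges over the vertices.
These are the largest $t$ for which $h+t\ell$ and $\bar h+t\ell$, respectively, are nonnegative on $P$.
The pivot is \emph{good} if $\delta(h,\ell)<\alpha(h,\ell)$.

\begin{lemma}\label{lem:pivot}
If $P$ is not a simplex but all its proper faces are simplices, then $P$ has a good pivot.
\end{lemma}

\begin{proof}
Suppose that there is none.
Note that $d\ge2$.
We identify each facet with its set of $d$ vertices.

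\medskip\noindent
\emph{Step 1: $T(h)$ is linearly independent for every full effect $h$.}
Suppose that it is dependent.
The effects form a full-dimensional polytope $\mathcal E\subseteq\R^{d+1}$.
Passing to a vertex of the smallest face of $\mathcal E$ containing $h$ only enlarges $T_0(h)$ and $T_1(h)$, so we may assume that $h$ is a vertex of $\mathcal E$.
Each of these two sets is the vertex set of a proper face of $P$, and is therefore independent.
Hence their spans share a vector $y\ne0$.

The directions of the edges of $\mathcal E$ leaving $h$ span $\R^{d+1}$, so one such direction $\ell$ has $\ell(y)\ne0$.
We have $\ell\ge0$ on $T_0(h)$ and $\ell\le0$ on $T_1(h)$, and $\ell$ does not vanish identically on either set.
Since $\ell$ is an edge direction, the vertices of $T(h)$ with $\ell=0$ span $\ker\ell$.
Thus $(h,\ell)$ is a pivot with $\delta=0$, and it is good, a contradiction.

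\medskip\noindent
\emph{Step 2: a pivoting rule.}
Let $h$ be an effect for which $T(h)$ is a basis of $\R^{d+1}$.
Let $p\in T_0(h)$, and let $\ell$ be the coordinate function of $p$ in this basis.
Assume that $T(h)\setminus\{p\}$ is not a facet.
Then $\ell$ is negative at some vertex, and $(h,\ell)$ is a pivot.
Writing $\alpha,\delta$ for its parameters, we claim that
\begin{equation}\label{eq:rule}
h-\alpha\ell\le1\ \text{on }P,\qquad\text{and}\qquad h+\alpha\ell\ \text{is an effect}.
\end{equation}
The first assertion says that $\alpha\le\delta$, which holds because the pivot is not good.

For the second, let $\kappa>0$ be the largest number for which $g=h+\kappa\ell$ is an effect, and suppose that $\kappa<\alpha$.
Then $g=1$ at a vertex where $\ell>0$.
Moreover, $\bar g+t\ell$ is an effect for $0\le t\le\kappa$, and $T(\bar g)\supseteq T(h)\setminus\{p\}$.
Hence $(\bar g,\ell)$ is a pivot, and
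\[
\delta(\bar g,\ell)=\alpha-\kappa<\delta+\kappa=\alpha(\bar g,\ell).
\]
This pivot is good, a contradiction.

\medskip\noindent
\emph{Step 3: the facets of $P$.}
For a facet $F$, let $h_F$ be the full effect vanishing on $F$.
By Step~1, it equals one at a single vertex $z(F)$.
Let $F'=(F\setminus\{p\})\cup\{q\}$ be an adjacent facet with $q\ne z(F)$.
Then $T(h_F)\setminus\{p\}$ is not a facet, so Step~2 applies.
The effect $h_F+\alpha\ell$ vanishes on $F\setminus\{p\}$ and at a vertex outside $F$, and it equals one at $z(F)$.
It is therefore $h_{F'}$, and $z(F')=z(F)$.
By Lemma~\ref{lem:facts}(b), every facet $F''$ that misses $z(F)$ has $z(F'')=z(F)$.

Let $A$ be the set of all vertices $z(F)$.
We have shown that each facet $F$ misses exactly one element of $A$, namely $z(F)$.
Write $F=(A\setminus\{z\})\cup B$ with $B\cap A=\emptyset$.
For $z'\in A\setminus\{z\}$, the other facet on the ridge $F\setminus\{z'\}$ misses $z'$ and hence contains $z$.
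The facets of $P$ are therefore exactly the sets
\[
(A\setminus\{z\})\cup B\qquad(z\in A,\ B\in\mathcal B),
\]
where $\mathcal B$ is a family of sets of equal size, disjoint from $A$.
These sets are nonempty, since $P$ is not a simplex, and they cover the vertices outside $A$.

Each ridge lies in exactly two facets, and no facet contains $A$.
Hence for each $B\in\mathcal B$ and $p\in B$, there is a unique vertex $r\notin B$ with $B'=(B\setminus\{p\})\cup\{r\}\in\mathcal B$.
We call $r$ a \emph{neighbor} of $B$ and say that $B'$ is adjacent to $B$.
By Lemma~\ref{lem:facts}(b), $\mathcal B$ is connected under this adjacency.

\medskip\noindent
\emph{Step 4: a bound at the neighbors.}
For $B\in\mathcal B$, the set $A\cup B$ is a basis.
Denote its coordinate functions by $\lambda^B_y$, $y\in A\cup B$.
For $z\in A$, the function $\lambda_z^B$ is the full effect of the facet $(A\setminus\{z\})\cup B$.
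For $S\subseteq A$, put $h_S^B=\sum_{z\in S}\lambda_z^B$, which is nonnegative on $P$.

Suppose that $S\ne\emptyset$ and that $h=h_S^B$ is an effect.
By Step~1, $T(h)=A\cup B$.
Let $B'=(B\setminus\{p\})\cup\{r\}$ be adjacent to $B$.
Step~2 applies to $h$ and $p$, since no facet contains $A$.
The difference $h_S^{B'}-h$ vanishes on $A\cup(B\setminus\{p\})$ and is positive at $p$, so it is a positive multiple of $\lambda_p^B$.
Since $h_S^{B'}$ is nonnegative and $h_S^{B'}(r)=0<h(r)$, we obtain
\begin{equation}\label{eq:adjacent}
h_S^{B'}=h_S^B+\alpha(h_S^B,\lambda_p^B)\,\lambda_p^B .
\end{equation}
Evaluating the first part of~\eqref{eq:rule} at $r$ now gives $2h(r)\le1$.
Thus
\begin{equation}\label{eq:half}
h_S^B(r)\le\tfrac12\quad\text{for every neighbor $r$ of $B$, whenever $h_S^B$ is an effect.}
\end{equation}

\medskip\noindent
\emph{Step 5: the contradiction.}
The function $h_A^B$ is not an effect.
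Otherwise $u-h_A^B$ would define a proper face containing $A$.
Choose an inclusion-minimal $S\subseteq A$ such that $h_S^B$ fails to be an effect for some $B$.
Then $|S|\ge2$.
Fix $z\in S$ and put $R=S\setminus\{z\}$, so that $h_R^B$ and $\lambda_z^B$ are effects for every $B$.

For a vertex $q\notin A$, call $(B,q)$ \emph{critical} if, for some $t\in[0,1]$,
\[
g=h_R^B+t\lambda_z^B\quad\text{is an effect and}\quad g(q)=1.
\]
A critical pair exists.
Indeed, take $B$ for which $h_S^B$ is not an effect, and increase $t$ from zero as far as possible.
This stops at some $t<1$, so the blocking vertex is not in $A$.

Let $(B,q)$ be critical.
Then $q\notin B$, and Step~1 shows that $T(g)$ is the basis $(A\setminus\{z\})\cup B\cup\{q\}$.
In particular, $t=g(z)<1$.
Since $\lambda_z^B(q)>0$,
\[
1=g(q)<h_R^B(q)+\lambda_z^B(q).
\]
By~\eqref{eq:half}, $q$ is not a neighbor of $B$.

We claim that $(B',q)$ is critical for every $B'=(B\setminus\{p\})\cup\{r\}$ adjacent to $B$.
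Since $q\neq r$, the set $T(g)\setminus\{p\}$ is not a facet.
Step~2 gives an effect $g'$ that equals one on $R\cup\{q\}$, vanishes on $(A\setminus S)\cup(B\setminus\{p\})$, and vanishes at a further vertex $y\notin T(g)$.

Suppose that $y=z$.
Then $g'=h_R^B+s\lambda_p^B$ with $s=g'(p)\ge0$.
Nonnegativity of $g'$ and~\eqref{eq:adjacent} show that $g'$ is a convex combination of $h_R^B$ and $h_R^{B'}$.
Both are less than one at $q$, because $T(h_R^B)=A\cup B$ and $T(h_R^{B'})=A\cup B'$.
This contradicts $g'(q)=1$.

Hence $y\notin A\cup B$.
The set $(B\setminus\{p\})\cup\{y\}$ lies in the proper face $\{g'=0\}$, so it lies in a facet and belongs to $\mathcal B$.
Thus $y=r$.
Comparing values on the basis $A\cup B'$ gives $g'=h_R^{B'}+g'(z)\lambda_z^{B'}$, which proves the claim.

By connectivity, $(B,q)$ is critical for every $B\in\mathcal B$.
Some $B$ contains $q$, however, and then $g(q)=0$.
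This contradiction proves the lemma.
\end{proof}

\begin{lemma}\label{lem:config}
Let $P$ be a polytope that is not a simplex.
There are a face $F$ of $P$, possibly $P$ itself, affine functions $h,\ell$, vectors $a,c,v\in\R^{d+1}$, and numbers $\kappa>0$ and $\alpha>\delta\ge0$ such that
\begin{enumerate}
\item[\textup{(C1)}] $a$, $c$, $a+v$, and $c-v$ belong to the cone generated by $\{\hat p:p\in F\}$;
\item[\textup{(C2)}] $h(a)=h(v)=0$, \ $\bar h(c)=0$, \ $\bar h(v)=-\delta$, \ $\ell(a)=\ell(c)=0$, \ and $\ell(v)=1$;
\item[\textup{(C3)}] $h$ and $h+\kappa\ell$ are effects on $F$, and $h+\alpha\ell$ and $\bar h+\delta\ell$ are nonnegative on $F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F$ be a minimal face that is not a simplex.
Apply Lemma~\ref{lem:pivot} to $F$ in its affine hull, and extend the resulting functions $h,\ell$ affinely to $\R^d$.
The parameters of this good pivot satisfy (C3) for small $\kappa>0$.

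Choose vertices $p,q$ of $F$ such that $h(p)=0<\ell(p)$ and $q$ attains the minimum defining $\delta$.
Put $p'=p/\ell(p)$ and $q'=q/|\ell(q)|$.
Since $\ell(p'+q')=0$, we can write
\[
p'+q'=(a-a^-)+(c-c^-),
\]
where $a,a^-$ are nonnegative combinations of vertices of $F$ with $h=\ell=0$, and $c,c^-$ are nonnegative combinations of vertices of $F$ with $\bar h=\ell=0$.
Set
\[
v=p'-a+a^-=c-c^--q'.
\]
Then $a+v=p'+a^-$ and $c-v=q'+c^-$, which gives (C1).
The first expression for $v$ gives $h(v)=0$ and $\ell(v)=1$, and the second gives $\bar h(v)=-\delta$.
\end{proof}

\begin{remark}
For a regular pentagon with consecutive vertices $p_1,\dots,p_5$, we have $\tau p_1+p_4=p_2+\tau p_5$, where $\tau$ is the golden ratio.
One may take $a=\tau p_1$, $c=p_4$, and $v=p_2-\tau p_1$, with $h$ the full effect vanishing at $p_1$ and $p_2$.
Then $\alpha=1$ and $\delta=1/\tau$.
\end{remark}

The next proposition supplies the three obstructions.
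The third is the central one, and it is where the inequality $\delta<\alpha$ is used.

\begin{proposition}\label{prop:obstruct}
For convex bodies $P_1,\dots,P_n$, each of the following implies $\FS\ne\FR$:
\begin{enumerate}
\item[\textup{(i)}] $G$ contains a cycle;
\item[\textup{(ii)}] a block that is a polytope but not a simplex has two neighbors;
\item[\textup{(iii)}] two adjacent blocks are polytopes that are not simplices.
\end{enumerate}
\end{proposition}

\begin{proof}
In each case, we construct a point of $\FR$ and suppose that it has a feasible completion.
For (i) and (ii), choose a full effect $h_i$ on each $P_i$, and points $a_i,c_i\in\{\hat p:p\in P_i\}$ with $h_i(a_i)=0$ and $h_i(c_i)=1$.

\medskip
(i) Label the cycle $1,\dots,m$, and put
\[
Z_{i,i+1}=\tfrac12(a_ia_{i+1}^\top+c_ic_{i+1}^\top)\quad(1\le i<m),
\qquad
Z_{m1}=\tfrac12(a_mc_1^\top+c_ma_1^\top).
\]
These matrices satisfy~\eqref{eq:rlt}, with $\hat x_i=(a_i+c_i)/2$.
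Lemma~\ref{lem:gram}(c) gives $[h_1]_1=\dots=[h_m]_m=[\bar h_1]_1$.
All these vectors therefore equal $[u]/2$.
This gives $Z_{12}(h_1,h_2)=1/4$, whereas the value by construction is $1/2$.

\medskip
(ii) Let $j$ be the block, with neighbors $i$ and $k$, and apply Lemma~\ref{lem:config} to $P_j$.
Since $\ell(a+v)=1$, (C1) shows that $N=u(a+c)$ is positive.
Put
\[
Z_{ji}=\tfrac1N(aa_i^\top+cc_i^\top),
\qquad
Z_{jk}=\tfrac1N\bigl((a+v)a_k^\top+(c-v)c_k^\top\bigr).
\]
Both matrices satisfy~\eqref{eq:rlt} and give $\hat x_j=(a+c)/N$, so $x_j\in F$.
For $g\in\{h,h+\kappa\ell\}$, (C2) gives $Z_{ji}(g,\bar h_i)=Z_{ji}(\bar g,h_i)=0$.
By Lemma~\ref{lem:gram}(c), $[g]_j=[h_i]_i$ for both choices of $g$.
Hence $[\ell]_j=0$, which contradicts $Z_{jk}(\ell,h_k)=-1/N$.

\medskip
(iii) Let $i,j$ be the two blocks.
Apply Lemma~\ref{lem:config} to both, using primes for the data of $P_j$, and define
\begin{equation}\label{eq:point}
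Z=v{v'}^\top+a{c'}^\top+c{a'}^\top .
\end{equation}
If $\varphi\ge0$ on $F$ and $\psi\ge0$ on $F'$, then (C1) gives
\[
-\varphi(a)\le\varphi(v)\le\varphi(c),\qquad-\psi(a')\le\psi(v')\le\psi(c').
\]
A negative product $\varphi(v)\psi(v')$ is therefore at least $-\varphi(a)\psi(c')$ or at least $-\varphi(c)\psi(a')$.
Hence $Z(\varphi,\psi)\ge0$.
Since $Z(\ell,\ell')=1$, the number $N=Z(u,u)$ is positive.
Thus $Z_{ij}=Z/N$ defines an RLT-feasible point with $x_i\in F$ and $x_j\in F'$.
From (C2), we have $u(v)=-\delta$ and $u(v')=-\delta'$, and
\begin{equation}\label{eq:values}
Z_{ij}(h,h')=0,\qquad
Z_{ij}(\bar h,\bar h')=\frac{\delta\delta'}N,\qquad
\ell(x_i)=-\frac{\delta'}N,\qquad
\ell'(x_j)=-\frac{\delta}N .
\end{equation}

Suppose first that $\delta\delta'>0$.
By (C3) and Lemma~\ref{lem:gram}(a),
\[
0\le\delta\,Z_{ii}(h+\alpha\ell,\bar h)+\alpha\,Z_{ii}(h,\bar h+\delta\ell)
=(\alpha+\delta)Z_{ii}(h,\bar h)+\alpha\delta\,\ell(x_i).
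\]
Using~\eqref{eq:values} and $\alpha>\delta$, we obtain
\[
Z_{ii}(h,\bar h)\ge\frac{\alpha}{\alpha+\delta}\cdot\frac{\delta\delta'}N>\frac{\delta\delta'}{2N}.
\]
In the same way, $Z_{jj}(h',\bar h')>\delta\delta'/(2N)$.
Lemma~\ref{lem:gram}(b) and~\eqref{eq:values} now give $\|[h]_i-[\bar h']_j\|^2<0$, a contradiction.

Otherwise we may assume that $\delta'=0$, since~\eqref{eq:point} is symmetric in the two blocks.
For $g\in\{h,h+\kappa\ell\}$, we have $g(a)=\bar g(c)=0$.
We also have $h'(v')=\bar h'(v')=h'(a')=\bar h'(c')=0$.
Hence $Z_{ij}(g,h')=Z_{ij}(\bar g,\bar h')=0$.
By Lemma~\ref{lem:gram}(c), $[g]_i=[\bar h']_j$ for both choices of $g$.
Thus $[\ell]_i=0$, which contradicts $Z_{ij}(\ell,\ell')=1/N$.
\end{proof}

We can now prove the characterization.

\begin{theorem}[Simplex--forest characterization]\label{thm:main}
Let $P_1,\dots,P_n$ be polytopes.
The following are equivalent:
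\begin{enumerate}
\item[\textup{(a)}] $\FS=\FR$;
\item[\textup{(b)}] $\FR=\operatorname{conv}\FF$;
\item[\textup{(c)}] $G$ is a forest, and every block that is not a simplex is either isolated or a leaf whose neighbor is a simplex.
\end{enumerate}
\end{theorem}

\begin{proof}
Condition (b) implies (a) because $\operatorname{conv}\FF\subseteq\FS\subseteq\FR$.
Condition (a) implies (c) by Proposition~\ref{prop:obstruct}.

Assume (c), and let $(x,w)\in\FR$.
Each edge can be written as $(i,j)$ with $P_i$ a simplex.
Let $p_s$ be the vertices of $P_i$ and $\lambda_s$ its barycentric coordinates.
Then
\[
Z_{ij}=\sum_s\hat p_s\,(Z_{ij}^\top\lambda_s)^\top,
\]
and $Z_{ij}^\top\lambda_s\in C_j$ by~\eqref{eq:rlt}.
Expressing these vectors through the vertices of $P_j$ gives a probability distribution on pairs $(p,q)$ of vertices under which $\hat p\hat q^\top$ has mean $Z_{ij}$.

The marginal at a simplex block is determined by the barycentric coordinates of its mean.
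Every other block belongs to at most one edge.
The edge distributions therefore agree at shared nodes.
Root each tree, sample each child conditionally on its parent, and fix each isolated block at $x_i$.
This produces a distribution on $\FF$ with mean $(x,w)$, which proves (b).
\end{proof}

\begin{remark}
The implication from (c) to (b) combines the simplex case of~\cite{NP} with the standard gluing of marginals on a tree~\cite{WJ}.
The new content is the implication from (a) to (c).
Since intervals are simplices, Theorem~\ref{thm:main} contains the characterization of~\cite{WSNK}.
\end{remark}

\section{Limits of the characterization for convex bodies}\label{sec:sym}

This section shows that conditions (a) and (b) of Theorem~\ref{thm:main} separate once the blocks may be curved.
The relaxations remain those of Section~\ref{sec:relax}.
In particular, they use only products of linear inequalities, and no quadratic description of a block is added.

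We use the following observation.
Let $Z_{ii},Z_{ij},Z_{jj}$ have the form~\eqref{eq:Z}, with consistent $x_i$ and $x_j$.
Then the matrix
\begin{equation}\label{eq:block}
\begin{pmatrix}Z_{ii}&Z_{ij}\\ Z_{ij}^\top&Z_{jj}\end{pmatrix}
\end{equation}
is the principal submatrix of $M$ for the constant and the blocks $i,j$, with the constant row and column repeated.
One of these two matrices is positive semidefinite if and only if the other is.

\begin{theorem}\label{thm:symforest}
Suppose that every cone $C_i$ is symmetric.
Then $\FS=\FR$ if and only if $G$ is a forest.
\end{theorem}

\begin{proof}
Necessity is Proposition~\ref{prop:obstruct}(i).
Let $G$ be a forest and $(x,w)\in\FR$.
By taking convex combinations with a point of $\FF$ whose blocks are interior, and using that $\FS$ is closed, we may assume that every $x_i$ is interior to $P_i$.

Theorem~\ref{thm:nt} gives $Z_{ii}\succ0$ with $Z_{ii}C_i^*=C_i$ and $Z_{ii}u=\hat x_i$.
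This matrix has the form~\eqref{eq:Z} and satisfies~\eqref{eq:rlt}.
For an edge $(i,j)$, the map $Z_{ij}Z_{jj}^{-1}Z_{ij}^\top Z_{ii}^{-1}$ sends $C_i$ into itself and fixes $\hat x_i$.
By Lemma~\ref{lem:facts}(a), its eigenvalues are at most one.
Equivalently, $Z_{ii}\succeq Z_{ij}Z_{jj}^{-1}Z_{ij}^\top$, so~\eqref{eq:block} is positive semidefinite.

The specified entries of $M$ form a chordal graph.
Each maximal clique consists of the constant together with either the two blocks of an edge or one isolated block.
Theorem~\ref{thm:grone} completes the proof.
\end{proof}

For example, take a single edge joining two unit balls in $\R^d$ with $d\ge2$.
Then $\FS=\FR$.
The point $x_1=x_2=0$, $W_{12}=I$ is RLT-feasible and has $\operatorname{tr}W_{12}=d$, whereas $\operatorname{tr}W_{12}\le1$ on $\operatorname{conv}\FF$.
Thus redundancy no longer implies exactness.

In the rest of this section, $G$ is a single edge, and we identify a point with its matrix $Z=Z_{12}$.
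Condition~\eqref{eq:rlt} says that $Z$ maps $C_2^*$ into $C_1$.
We say that $Z$ \emph{factors through} a cone $K$ if $Z=\Phi\Psi$ for linear maps with $\Psi C_2^*\subseteq K$ and $\Phi K\subseteq C_1$.

\begin{lemma}\label{lem:factor}
If $Z\in\FR$ factors through a symmetric cone $K$, then $Z\in\FS$.
\end{lemma}

\begin{proof}
By adding small rank-one positive maps to $\Phi$ and $\Psi$, renormalizing, and using that $\FS$ is closed, we may assume that $\Psi u\in\operatorname{int}K$ and $\Phi^\top u\in\operatorname{int}K^*$.
Theorem~\ref{thm:nt} gives $X\succ0$ with $XK^*=K$ and $X\Phi^\top u=\Psi u$.
Put
\[
Z_{11}=\Phi X\Phi^\top,\qquad Z_{22}=\Psi^\top X^{-1}\Psi.
\]
These matrices satisfy~\eqref{eq:rlt}, and $Z_{11}u=Zu=\hat x_1$ and $Z_{22}u=Z^\top u=\hat x_2$.
The matrix~\eqref{eq:block} is the Gram matrix of the columns of $(X^{1/2}\Phi^\top,\ X^{-1/2}\Psi)$.
\end{proof}

\begin{theorem}\label{thm:symmetric}
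Let $G$ be a single edge, and fix a convex body $P_1$.
The following are equivalent:
\begin{enumerate}
\item[\textup{(a)}] the cone $C_1$ is symmetric;
\item[\textup{(b)}] $\FS=\FR$ for every convex body $P_2$;
\item[\textup{(c)}] $\FS=\FR$ for every polytope $P_2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Every $Z\in\FR$ factors through $C_1$, so (a) implies (b) by Lemma~\ref{lem:factor}.
Clearly, (b) implies (c).

Assume (c), and approximate a convex body $P_2$ from outside by polytopes $Q_m$.
A point that is RLT-feasible for $(P_1,P_2)$ is RLT-feasible for $(P_1,Q_m)$, and so has a feasible completion for that pair.
These completions are uniformly bounded.
If $\psi\in C_2^*$ and $\eta>0$, then $\psi+\eta u\in C(Q_m)^*$ for large $m$.
Any limit point of the completions is therefore a feasible completion for $(P_1,P_2)$.
This proves (b).

Assume (b), and let $e\in\operatorname{int}P_1$.
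Translate so that $e=0$, and take
\[
P_2=\{y:1+y^\top p\ge0\text{ for all }p\in P_1\}.
\]
Then $C_2=C_1^*$, so $Z=I$ is RLT-feasible.
Let $X=Z_{11}$ and $Y=Z_{22}$ come from a feasible completion.
We have
\[
XC_1^*\subseteq C_1,\qquad YC_1\subseteq C_1^*,\qquad Xu=\hat e,\qquad Y\hat e=u,\qquad
\begin{pmatrix}X&I\\ I&Y\end{pmatrix}\succeq0.
\]
The last condition gives $Y\succ0$ and $Y^{1/2}XY^{1/2}\succeq I$.
On the other hand, $XY$ maps $C_1$ into itself and fixes $\hat e$, so its eigenvalues are at most one by Lemma~\ref{lem:facts}(a).
Since $XY$ is similar to $Y^{1/2}XY^{1/2}$, we conclude that $X=Y^{-1}$.
Hence $XC_1^*=C_1$.

Undoing the translation, we obtain, for every $e\in\operatorname{int}P_1$, a matrix $X_e\succ0$ with $X_eC_1^*=C_1$ and $X_eu=\hat e$.
The automorphism $X_{e'}X_e^{-1}$ of $C_1$ sends $\hat e$ to $\hat e'$.
Together with positive scalings, these maps act transitively on $\operatorname{int}C_1$, which proves (a).
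\end{proof}

Combining Lemma~\ref{lem:factor} with the main theorem gives a statement about cones alone.

\begin{corollary}\label{cor:maps}
Let $K_1,K_2$ be proper polyhedral cones, neither of which is simplicial.
Some linear map sending $K_1$ into $K_2$ is not a limit of sums of positive maps that factor through symmetric cones, of any dimensions.
\end{corollary}

\begin{proof}
After linear isomorphisms, $K_1=C(P_2)^*$ and $K_2=C(P_1)$ for polytopes that are not simplices.
The positive maps form the cone generated by $\FR$.
By Lemma~\ref{lem:factor}, all the limits in question lie in the closed convex cone generated by $\FS$.
The latter cone is strictly smaller by Theorem~\ref{thm:main}.
\end{proof}

\section{Quantifying the gap between the two relaxations}\label{sec:gap}

We finally show that the strict inclusion in Theorem~\ref{thm:main} has no uniform size.
Let $G$ be a single edge.
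For $H\in\R^{d_1\times d_2}$, let $v(H)$, $v_{\mathrm{SR}}(H)$, and $v_{\mathrm R}(H)$ be the maxima of $\operatorname{tr}(H^\top W_{12})$ over $\FF$, $\FS$, and $\FR$, respectively.
Let $\mathbb B$ denote the Euclidean unit ball.

\begin{proposition}\label{prop:gap}
Suppose that $P_1=-P_1$, $P_2=-P_2$, and $\mathbb B\subseteq P_1\subseteq\rho\mathbb B$.
Then $v_{\mathrm R}(H)\le\rho\,v_{\mathrm{SR}}(H)$ for every $H$.
Consequently, for every $d\ge2$ and $\varepsilon>0$, there are polytopes $P_1=P_2\subseteq\R^d$ with $\FS\ne\FR$ and
\[
v_{\mathrm R}(H)\le(1+\varepsilon)\,v_{\mathrm{SR}}(H)\quad\text{for all }H,
\qquad
v_{\mathrm{SR}}(I)\ge\frac{d}{(1+\varepsilon)^2}\,v(I).
\]
\end{proposition}

\begin{proof}
If $(x_1,x_2,W_{12})$ is RLT-feasible, then so is $(-x_1,-x_2,W_{12})$, and hence so is $(0,0,W_{12})$.
At $x=0$, condition~\eqref{eq:rlt} reads $|f^\top W_{ij}g|\le1$ for $f,g$ in the polar bodies $P_i^\circ,P_j^\circ$.
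Put $U=W_{12}/\rho$.
Since $\rho^{-1}\mathbb B\subseteq P_1^\circ\subseteq\mathbb B$, we have $\|Ug\|\le1$ for $g\in P_2^\circ$.
Therefore $W_{11}=I$ and $W_{22}=U^\top U$ give a feasible completion of $(0,0,U)$.
This proves the first assertion.

Now choose a polytope $P=-P$ with $\mathbb B\subseteq P\subseteq(1+\varepsilon)\mathbb B$, and let $P_1=P_2=P$.
It is not a simplex, so $\FS\ne\FR$ by Theorem~\ref{thm:main}.
The choice $x=0$ and $W_{11}=W_{12}=W_{22}=I$ is feasible, so $v_{\mathrm{SR}}(I)\ge d$.
On the other hand, $v(I)\le(1+\varepsilon)^2$.
\end{proof}

\begin{remark}
The first assertion is the classical bound for factoring an operator through Hilbert space~\cite{Pis}, written in the present notation.
With John's theorem, it gives $v_{\mathrm R}\le\sqrt{\min(d_1,d_2)}\,v_{\mathrm{SR}}$ for any two bodies that are symmetric about the origin.
The Hadamard instance of~\cite{WSNK}, viewed as an edge between two cubes, attains this bound.
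No other such pair of the same dimensions has a larger ratio.
\end{remark}

\section{Conclusion}\label{sec:concl}

We extended the forest characterization from intervals to arbitrary polytopes: the semidefinite constraint strengthens RLT whenever RLT is not already the convex hull.
Besides cycles, the only obstructions are a non-simplex block with two neighbors and two adjacent non-simplex blocks.
The equivalence with exactness fails for convex bodies, where symmetric cones are exactly those that make the constraint redundant against every partner on a single edge.
For polytopes near a ball, the improvement is strict but can be arbitrarily small.
We do not know whether the two relaxations can coincide on a single edge joining two convex bodies, neither of which has a symmetric cone.
Theorem~\ref{thm:main} rules this out when both are polytopes.

\begin{thebibliography}{99}

\bibitem{Ans} K.~M. Anstreicher, Semidefinite programming versus the reformulation-linearization technique for nonconvex quadratically constrained quadratic programming, \emph{J. Global Optim.} 43 (2009), 471--484.

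\bibitem{ALP} G.~Aubrun, L.~Lami, and C.~Palazuelos, Universal entangleability of non-classical theories, arXiv:1910.04745 (2019).

\bibitem{ALPP} G.~Aubrun, L.~Lami, C.~Palazuelos, and M.~Pl\'avala, Entangleability of cones, \emph{Geom. Funct. Anal.} 31 (2021), 181--205.

\bibitem{ALM} G.~Aubrun, F.~La Piana, and A.~M\"uller-Hermes, Factorization through Lorentz cones, arXiv:2606.27825 (2026).

\bibitem{BBBEW} H.~Barnum, S.~Beigi, S.~Boixo, M.~B. Elliott, and S.~Wehner, Local quantum measurement and no-signaling imply quantum correlations, \emph{Phys. Rev. Lett.} 104 (2010), 140401.

\bibitem{BGW} H.~Barnum, C.~P. Gaebler, and A.~Wilce, Ensemble steering, weak self-duality, and the structure of probabilistic theories, \emph{Found. Phys.} 43 (2013), 1411--1427.

\bibitem{GJSW} R.~Grone, C.~R. Johnson, E.~M. S\'a, and H.~Wolkowicz, Positive definite completions of partial Hermitian matrices, \emph{Linear Algebra Appl.} 58 (1984), 109--124.

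\bibitem{Gul} O.~G\"uler, Barrier functions in interior point methods, \emph{Math. Oper. Res.} 21 (1996), 860--885.

\bibitem{JGBB} P.~Janotta, C.~Gogolin, J.~Barrett, and N.~Brunner, Limits on nonlocal correlations from the structure of the local state space, \emph{New J. Phys.} 13 (2011), 063024.

\bibitem{NP} I.~Namioka and R.~R. Phelps, Tensor products of compact convex sets, \emph{Pacific J. Math.} 31 (1969), 469--480.

\bibitem{NT} Yu.~E. Nesterov and M.~J. Todd, Self-scaled barriers and interior-point methods for convex programming, \emph{Math. Oper. Res.} 22 (1997), 1--42.

\bibitem{Pad} M.~Padberg, The Boolean quadric polytope: some characteristics, facets and relatives, \emph{Math. Program.} 45 (1989), 139--172.

\bibitem{Pis} G.~Pisier, \emph{Factorization of Linear Operators and Geometry of Banach Spaces}, American Mathematical Society, 1986.

\bibitem{PR} S.~Popescu and D.~Rohrlich, Quantum nonlocality as an axiom, \emph{Found. Phys.} 24 (1994), 379--385.

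\bibitem{QY1} Y.~Qiu and E.~A. Y\i ld\i r\i m, On exact and inexact RLT and SDP-RLT relaxations of quadratic programs with box constraints, arXiv:2303.06761 (2023).

\bibitem{QY2} Y.~Qiu and E.~A. Y\i ld\i r\i m, Polyhedral properties of RLT relaxations of nonconvex quadratic programs and their implications on exact relaxations, arXiv:2303.15073 (2023).

\bibitem{SA} H.~D. Sherali and A.~Alameddine, A new reformulation-linearization technique for bilinear programming problems, \emph{J. Global Optim.} 2 (1992), 379--410.

\bibitem{WJ} M.~J. Wainwright and M.~I. Jordan, Graphical models, exponential families, and variational inference, \emph{Found. Trends Mach. Learn.} 1 (2008), 1--305.

\bibitem{WSNK} H.~Watanabe, T.~Sato, K.~Nakata, and K.~Kobayashi, Forest characterization of when SDP-RLT strengthens RLT for bilinear terms, arXiv:2610.27727 (2026).

\end{thebibliography}

\end{document}
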